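# A Short Proof that Moderator Selection Is Submodular

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Yao showed that the penalized squared error of predicting a target from a set of mutually independent categorical features is a submodular function of that set. The short proofs of this fact that we know first relate the optimal predictors for different feature sets, through commuting conditional expectations or an orthogonal decomposition. In this note, we remove that stage. Given predictors for two feature sets, we move one term from the first to the second. This produces predictors for the intersection and the union with the same total error, and the theorem follows. The only computation is the expansion of two squares, in which the target cancels. The same argument covers regression on continuous features whose second moments do not depend on the categorical ones.

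## 1 Introduction

A regression model often fits better when the data are split into groups by a few categorical features, called moderators, and each group is fitted separately. Every additional feature makes the groups finer, so the choice of moderators must balance fit against model size. Wang and Yao [11] express this balance as fitting error plus a penalty per feature. Their main theorem says that this objective is submodular when the candidates are mutually independent and each group is fitted by a constant. Their elimination algorithm rests on this property.

Our aim is to prove the theorem with as little as possible. Consider two analysts, one who sees the features in $A$ and one who sees those in $B$. Now hand the features in $A\setminus B$ from the first analyst to the second. The first averages her predictor over the features she has lost, and the second adds the discarded remainder to his own predictor. Under independence, their total error does not change. They now see $A\cap B$ and $A\cup B$, and refitting can only help them. This is submodularity.

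Section 2 describes the known proofs and Section 3 fixes notation. Section 4 gives our proof, and Section 5 compares it with the others.

**Example 1.** *Let $Z_1,Z_2,Z_3$ be independent uniform signs, and let*

$$Y=Z_2+Z_3+Z_1Z_2+Z_1Z_3,\qquad A=\{Z_1,Z_2\},\qquad B=\{Z_2,Z_3\}.$$

*The best predictors for $A$ and $B$ are $Z_2+Z_1Z_2$ and $Z_2+Z_3$, with total mean squared error $2+2$. Moving the term $Z_1Z_2$ gives the predictors $Z_2$ for $A\cap B$ and $Z_2+Z_3+Z_1Z_2$ for $A\cup B$, with total error $3+1$. Refitting lowers this to $3+0$.*

## 2 Related Work

Write $h(S)=\mathrm E[\mathrm{Var}[Y\mid S]]$ and $Y_S=\mathrm E[Y\mid S]$, where $S$ is a subset of a set $\Omega$ of independent features. Nothing in this section is used in our proof.

### 2.1 Comparison of variance increments

The proof in [11] computes the increments of $h$ by the law of total variance. It compares them with a separate variance inequality, which is checked by computation for uniform variables and then extended to other distributions.

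The property was known earlier in property testing. Fischer, Kindler, Ron, Safra and Samorodnitsky [4] study the variation of a function on a set of coordinates, including its diminishing marginals. For a target determined by the features, this variation is $h$ evaluated at the complementary set. Blais, Canonne, Eden, Levi and Ron [1] combine the property with submodular minimization.

The shortest version of the increment argument that we know follows the textbook proof of the Efron–Stein inequality [2, Theorem 3.1]. One first establishes the Pythagorean identity and, from independence, the commutation rule:

$$h(S)-h(T)=\mathrm E(Y_T-Y_S)^2\quad (S\subseteq T),\qquad\qquad \mathrm E[Y_B\mid A]=Y_{A\cap B}. \tag{1}$$

The tower property then gives $Y_A-Y_{A\cap B}=\mathrm E[Y_{A\cup B}-Y_B\mid A]$, and conditional Jensen finishes the proof.

### 2.2 Orthogonal decompositions and projections

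The decomposition of Hoeffding [5] and Efron and Stein [3] writes $Y_\Omega$ as a sum of orthogonal components, one for each $T\subseteq\Omega$. If $\sigma_T^2$ are their variances, then

$$h(S)=h(\Omega)+\sum_{T\not\subseteq S}\sigma_T^2 .$$

This is the usual formula for Sobol' indices [9]; see Mazo [6] for a recent account. Each indicator $S\mapsto\mathbf 1[T\not\subseteq S]$ is submodular, so the theorem follows once the decomposition has been constructed.

A routine variant works directly with the projections $P_S:Y\mapsto Y_S$. By the commutation rule, $P_{A\cup B}-P_A$ and $P_{A\cup B}-P_B$ are commuting orthogonal projections. Their product $P_{A\cup B}-P_A-P_B+P_{A\cap B}$ is therefore positive semidefinite.

### 2.3 Uncrossing and additive fits

We borrow two classical ideas. The first is uncrossing, in which optimal solutions for two sets are turned into feasible solutions for their intersection and union [8, 10]. The second is the additive fit of two-way analysis of variance, "row mean plus column mean minus grand mean" [7]. Our predictor for $A\cup B$ has this form, and our cross term vanishes for the same reason that row and column effects are orthogonal. Our contribution is to use the additive fit as an uncrossing step, which makes any analysis of the optimal predictors unnecessary.

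## 3 Problem Formulation

Let $\Omega=\{Z_1,\dots,Z_m\}$ be a set of random variables, each with finite support. As in [11], a subset $S\subseteq\Omega$ also denotes the random vector of its members, and the empty vector is constant. The target $Y$ is any real random variable on the same probability space. It need not be a function of $\Omega$. For $\lambda\in\mathbb R$, the fitting error and the objective are

$$h(S)=\mathrm E\big[\mathrm{Var}[Y\mid S]\big],\qquad g(S)=\lambda|S|+h(S).$$

The function $g$ is *submodular* if

$$g(A\cap B)+g(A\cup B)\le g(A)+g(B)\qquad\text{for all }A,B\subseteq\Omega. \tag{2}$$

The diminishing-returns form used in [11] is the case $A=S_1\cup\{Z\}$ and $B=S_2$, where $S_1\subseteq S_2$ and $Z\notin S_2$.

If $\mathrm EY^2=\infty$, then for every $S$, one of its finitely many values gives $Y$ an infinite conditional second moment. In that case $h$ is nowhere finite, and (2) can only be read as $\infty\le\infty$. We therefore assume $\mathrm EY^2<\infty$.

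A *predictor for $S$* is any real function $u$ of the variables in $S$. Its *error* is $\mathrm E(Y-u)^2$.

## 4 Proving Submodularity

We first treat groupwise constant fits, the setting of the main theorem of [11]. We then allow continuous features.

### 4.1 The case without continuous features

We need only the familiar fact that a mean minimizes squared error. It holds without independence, and it is the reason $h$ is called the fitting error.

**Lemma 1.** *The smallest error of a predictor for $S$ is $h(S)$.*

For completeness, the Appendix gives the two-line verification.

**Theorem 1** ([11, Theorem 1])**.** *If the variables in $\Omega$ are mutually independent, then $g$ is submodular.*

*Proof.* The penalty contributes equally to both sides of (2), so it suffices to treat $h$. Take best predictors $u$ for $A$ and $v$ for $B$. Average $u$ over the variables in $A\setminus B$, and call the remainder $d$:

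$$w=\sum_a \Pr(A\setminus B=a)\;u(a,A\cap B),\qquad d=u-w .$$

Then $u-d=w$ is a predictor for $A\cap B$, and $v+d$ is a predictor for $A\cup B$. Applying Lemma 1 and expanding the squares gives

$$
\begin{aligned}
h(A\cap B)+h(A\cup B)&\le \mathrm E(Y-u+d)^2+\mathrm E(Y-v-d)^2\\
&=h(A)+h(B)+2\,\mathrm E\big[d\,(v-w)\big].
\end{aligned}
$$

Given the values of $B$, the factor $v-w$ is constant, and $d$ has mean zero because $A\setminus B$ is independent of $B$. So the last term vanishes. $\square$

### 4.2 The general case

The full model of [11] fits a linear function of a vector $X\in\mathbb R^l$ within each group. For square-integrable $X$, its fitting error is

$$f(S)=\min_u \mathrm E\,(Y-u^\intercal X)^2,$$

where $u$ ranges over the $\mathbb R^l$-valued functions of $S$. This is a finite-dimensional least-squares problem, so the minimum is attained. Wang and Yao point out that submodularity can fail here. Our proof gives a condition under which it holds.

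**Proposition 1.** *Suppose the variables in $\Omega$ are mutually independent and $\mathrm E[XX^\intercal\mid\Omega]$ equals a constant matrix $M$. Then $\lambda|S|+f(S)$ is submodular.*

*Proof.* Take optimal coefficient functions $u$ for $A$ and $v$ for $B$, and define $w$ and $d$ as above. The same expansion gives

$$f(A\cap B)+f(A\cup B)\le f(A)+f(B)+2\,\mathrm E\big[d^\intercal XX^\intercal(v-w)\big].$$

Conditioning on $\Omega$ turns the last expectation into $\mathrm E[d^\intercal M(v-w)]$. Given $B$, the vector $M(v-w)$ is constant and $d$ has mean zero, so this expectation vanishes. $\square$

The condition holds whenever $X$ is independent of $\Omega$, and it allows an intercept. It cannot simply be dropped. For independent uniform signs $Z_1,Z_2$, take $X=\mathbf 1[Z_1=Z_2]$ and $Y=Z_1X$. Then $f(\emptyset)=1/2$ and $f$ vanishes on the other three subsets, which violates submodularity.

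## 5 Comparison of the Proofs

The table lists what each complete proof of Theorem 1 requires.

| Proof | Fact about squared error | Relations among the optimal predictors $Y_S$ | Remaining work |
|---|---|---|---|
| Wang and Yao [11] | Law of total variance | Tower property | A variance inequality, with a reduction to uniform variables |
| Short increment proof (§2.1) | Pythagorean identity | Tower property and commutation | Conditional Jensen |
| Projections (§2.2) | Pythagorean identity | Tower property and commutation | Positivity of a product of commuting projections |
| Decomposition (§2.2) | Pythagorean identity | A common expansion in $2^m$ orthogonal components | Submodularity of each summand |
| This note | A mean minimizes it | None | One cross term has mean zero |

The middle three proofs are already short once their tools are in place, so the saving lies mainly in not needing those tools. Lemma 1 is the inequality form of the Pythagorean identity. The last step of our proof is the same elementary use of independence that the others need to derive the commutation rule in (1). With these two inputs our proof is complete, whereas the others go on to relate the predictors $Y_S$ and then apply a further positivity argument.

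In particular, we never need a formula for $u$ or $v$, or to know whether $w$ is optimal. The cross term does not contain $Y$, so moving $d$ preserves the total error of any two predictors, for every target at once.

## 6 Conclusion

Submodularity of the moderator selection objective comes from a single exchange. Under independence, predictors for $A$ and $B$ can be traded for predictors for $A\cap B$ and $A\cup B$ at no cost in total squared error. This proves the theorem of Wang and Yao for arbitrary targets and arbitrary finitely supported marginals. It also extends the theorem to their regression model when the second moments of the continuous features are the same in every group.

## Appendix

### Proof of Lemma 1

*Proof.* A predictor $u$ for $S$ is constant given $S$, so

$$\mathrm E\big[(Y-u)^2\mid S\big]=\mathrm{Var}[Y\mid S]+\big(\mathrm E[Y\mid S]-u\big)^2 .$$

Taking expectations gives $\mathrm E(Y-u)^2\ge h(S)$, with equality for $u=\mathrm E[Y\mid S]$. $\square$
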